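# How fast can Metropolis-within-Gibbs converge from every starting point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodicity theorems of Łatuszyński and Rosenthal for adaptive Metropolis-within-Gibbs samplers rest on uniform ergodicity. We ask how small the mixing time from the worst starting point can be made by choosing target-dependent proposals. We consider log-concave targets on $\mathbb R^d$ with condition number $\kappa$, and uniform selection probabilities. For the worst such target the answer is $\kappa d$, up to logarithms. With bounded proposal densities and $\kappa\ge5$, its order lies between $\sqrt\kappa\,d^2+\kappa d$ and $\kappa d(d+\log\kappa)$. Under Łatuszyński and Rosenthal's minorisation assumption on the Metropolis steps, with fixed constants, it is at least exponential in $\sqrt\kappa$ when $d=2$. If the minorisation holds in one step, it is at least exponential in $d$ for every $\kappa>1$.

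## 1. Introduction

A random scan Metropolis-within-Gibbs sampler explores a distribution $\pi$ on $\mathbb R^d$ by repeatedly selecting a coordinate and applying a Metropolis–Hastings step to it. Its kernel $K$ is uniformly ergodic exactly when
$$\tau(K):=\min\Big\{n:\ \sup_x\|K^n(x,\cdot)-\pi\|_{TV}\le 1/4\Big\}$$
is finite.

Łatuszyński and Rosenthal [7] (see also [8]) used this property to justify adapting the selection probabilities during a run. Their Theorem 5.2 assumes that the exact Gibbs sampler is uniformly ergodic, and that the Metropolis steps satisfy a uniform minorisation condition. Their Theorem 5.7 assumes instead that $\tau(K)<\infty$, and their Remark 5.8 suggests that this will usually be checked through the former conditions. We study how small $\tau(K)$ can be, and how much is lost by imposing the minorisation condition.

A toy example shows the issue. Let $\pi$ be bivariate normal with unit variances and correlation $\rho\in(0,1)$, and start at $(R,R)$. A Gibbs step sets one coordinate to about $\rho$ times the other. Reaching the centre takes order $\log R$ steps, so the Gibbs sampler has $\tau=\infty$. A Metropolis step can instead jump across the conditional mode and land almost on the contour it left. Such jumps carry the chain round the ellipse to a coordinate axis, and one more jump takes it to the centre. The number of jumps does not depend on $R$. However, steps that forget the current value of their coordinate interrupt this journey, and minorisation forces such steps to occur.

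For log-concave targets with condition number $\kappa$, we obtain the following bounds on the best achievable $\tau$ for the worst target. Constant factors are omitted, and Theorem 2.3 is the precise statement.

| Proposals allowed | Lower bound | Upper bound |
|---|---|---|
| All densities | $\kappa d$ | $\kappa d\log^2(\kappa d)$ |
| Bounded densities, $\kappa\ge5$ | $\sqrt\kappa\,d^2+\kappa d$ | $\kappa d(d+\log\kappa)$ |
| One-step minorisation with fixed constant $s\in(0,1)$ | $e^{c\sqrt\kappa}$ if $d=2$; $\ 2^{sd/4}$ if $\kappa>1$ | $e^{Cd\sqrt\kappa\log(\kappa d)}$ |

Earlier work gives sufficient conditions for uniform ergodicity of componentwise samplers. These include comparison with a uniformly ergodic Gibbs sampler [6, 7, 12], and weak dependence between the coordinates [5]. Uniformly ergodic samplers that move all coordinates at once are constructed in [14].

For our class of targets, the closest quantitative results concern the decay of entropy or variance. Ascolani, Lavenant and Zanella [2] show that the Gibbs sampler contracts relative entropy at rate $1/(\kappa d)$. Following [3], Secchi and Zanella [13] obtain a spectral gap of that order for tuned random walk steps. The resulting mixing bounds diverge as the starting point recedes. The first row of the table shows that essentially the same time scale is attainable from all starting points at once. Its lower bound is the standard spectral one. To our knowledge the other bounds are new.

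Section 2 sets up notation and states the main theorem. Section 3 presents the Gaussian examples behind the lower bounds, whose proofs are postponed to Section 7. Section 4 gives a general way to construct samplers. We apply it to bounded proposal densities in Section 5, and to unrestricted ones in Section 6.

## 2. Preliminaries

Let $d\ge2$ and $\kappa\ge1$. Let $\mathcal U(d,\kappa)$ be the set of $U\in C^2(\mathbb R^d)$ with
$$\kappa^{-1}I\preceq\nabla^2U\preceq I,\qquad U(0)=0,\qquad\nabla U(0)=0,$$
and let $\pi\propto e^{-U}$. Write $x^{i,t}$ for $x$ with its $i$th coordinate replaced by $t$. Let $P_i$ be the Gibbs update of coordinate $i$, and put $P=d^{-1}\sum_iP_i$. Absolute constants are denoted by $C$.

For a function $g_i(x,t)\ge0$ describing moves from $x$ to $x^{i,t}$, define its reversal by
$$g_i^*(x,t):=g_i(x^{i,t},x_i)\,\pi(x^{i,t})/\pi(x).$$
Fix selection probabilities $\alpha=(\alpha_1,\dots,\alpha_d)$ and jointly Borel proposal densities $q_i(x,\cdot)$. One step from $x$ is as follows.

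**Algorithm 2.1** (`RSMwG(α)`).

1. Select coordinate $i$ with probability $\alpha_i$.
2. Draw $t$ from $q_i(x,\cdot)$.
3. Move to $x^{i,t}$ with probability $\min\{1,q_i^*(x,t)/q_i(x,t)\}$, and otherwise stay at $x$.

Steps 2 and 3 define a reversible kernel $K_i$, whose moves have density $\min\{q_i,q_i^*\}$. Put $K_\alpha=\sum_i\alpha_iK_i$. We drop the subscript when $\alpha$ is uniform.

The following is Assumption 5.1 of [7], with constants common to all coordinates.

**Assumption 2.2** (with constants $m\in\mathbb N$ and $0<s<1$). For each $i$ and each line parallel to the $i$th axis, there is a probability measure $\nu$ such that $K_i^m(x,\cdot)\ge s\nu$ for all $x$ on that line.

Define
$$\mathcal T(d,\kappa):=\sup_{U\in\mathcal U(d,\kappa)}\ \inf_{q_1,\dots,q_d}\tau(K).$$
Define $\mathcal T_{\rm bd}$ by restricting the infimum to proposals with $\sup_{i,x,t}q_i(x,t)<\infty$, where the bound may depend on $U$. Define $\mathcal T_{m,s}$ by restricting it instead to proposals satisfying Assumption 2.2.

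**Theorem 2.3.** *Let $d\ge2$, $\kappa\ge1$, $m\in\mathbb N$ and $0<s<1$.*

*(a) We have*
$$\kappa d/8\le\mathcal T(d,\kappa)\le C(\kappa+\sqrt\kappa\log d)\,d\log(\kappa d).$$

*(b) If $\kappa\ge5$, then*
$$\max\{\kappa d/8,\ \sqrt\kappa\,d^2/400\}\le\mathcal T_{\rm bd}(d,\kappa)\le C\kappa d(d+\log\kappa).$$

*(c) There are constants $c_{m,s}>0$ and $C_s<\infty$ such that*
$$\mathcal T_{m,s}(2,\kappa)\ge\tfrac13e^{c_{m,s}\sqrt\kappa},\qquad \mathcal T_{m,s}(d,\kappa)\le e^{C_sd\sqrt\kappa\log(\kappa d)}.$$
*If $\kappa>1$, then also $\mathcal T_{1,s}(d,\kappa)\ge 2^{sd/4}/11$.*

The lower bounds are Propositions 3.2, 3.4, 3.6 and 3.8. The upper bounds are Theorems 5.1 and 6.1.

We shall use the standard inequalities
$$\frac{|x|^2}{2\kappa}\le U(x)\le\frac{|x|^2}2,\qquad U(x)\le\langle x,\nabla U(x)\rangle,\qquad\frac{2U}\kappa\le|\nabla U|^2\le2U.\tag{1}$$
In particular, $\sqrt{2U}$ is 1-Lipschitz. A gradient step in the coordinate with the largest $|\partial_iU(x)|$ shows that
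$$\min_{i,t}U(x^{i,t})\le\Big(1-\frac1{\kappa d}\Big)U(x).\tag{2}$$
Since $\partial_i^2U\le1$, every full conditional density is bounded by 1. Finally,
$$\mathbb E\,U(Y)\le\min_tU(x^{i,t})+1\qquad\text{if }Y\sim P_i(x,\cdot).\tag{3}$$
To see this, let $t_0$ minimise $\psi(t)=U(x^{i,t})$. Then $\psi(t)-\psi(t_0)\le(t-t_0)\psi'(t)$, and the right side has conditional mean 1 by integration by parts.

## 3. Four Gaussian examples

In this section $\Omega$ denotes the precision matrix of a centred Gaussian target.

**Example 3.1.** Let $\Omega=I-(1-\kappa^{-1})\mathbf 1\mathbf 1^{\mathsf T}/d$.

**Proposition 3.2.** *In Example 3.1, $\tau(K_\alpha)\ge\kappa d/8$ for all proposals and all $\alpha$.*

The next target is a chain of ill-conditioned pairs. It is modelled on Nesterov's tridiagonal example in convex optimisation [11].

**Example 3.3.** Let $\kappa\ge5$ and $J=\lfloor d/2\rfloor$. For $j\le J$, put
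$$a_j=(x_{2j-1}+x_{2j})/\sqrt2,\qquad b_j=(x_{2j-1}-x_{2j})/\sqrt2.$$
Let $M$ be the $J\times J$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$. Set
$$U(x)=\tfrac12|b|^2+\tfrac1{2\kappa}a^{\mathsf T}Ma,$$
adding $x_d^2/2$ if $d$ is odd. Since $I\preceq M\preceq5I$, we have $U\in\mathcal U(d,\kappa)$.

**Proposition 3.4.** *In Example 3.3, $\tau(K_\alpha)\ge\sqrt\kappa\,d^2/400$ for all bounded proposal densities and all $\alpha$.*

The remaining two examples measure the cost of Assumption 2.2.

**Example 3.5.** Let $\pi$ be bivariate normal with unit variances and correlation $\rho=(\kappa-1)/(\kappa+1)$. A common rescaling of the coordinates puts its potential in $\mathcal U(2,\kappa)$, and affects neither $\tau$ nor Assumption 2.2.

**Proposition 3.6.** *In Example 3.5, suppose that Assumption 2.2 holds and that $\alpha_1,\alpha_2\ge\varepsilon>0$. Then $\tau(K_\alpha)\ge\frac13e^{c\sqrt\kappa}$, where $c>0$ depends only on $m$, $s$ and $\varepsilon$.*

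**Example 3.7.** Let $\kappa>1$, and let $\Gamma_{ij}=1/(i+j-1)$ be the $d\times d$ Hilbert matrix, which is positive definite. Put $\Omega=\kappa^{-1}\big(I+(\kappa-1)\Gamma/\|\Gamma\|\big)$, using the operator norm.

**Proposition 3.8.** *In Example 3.7, suppose that Assumption 2.2 holds with $m=1$ and that $\alpha$ is uniform. Then $\tau(K)\ge2^{sd/4}/11$.*

**Remark 3.9.**

1. In Example 3.7, $\kappa$ may be arbitrarily close to 1. For $\kappa\le2$, Theorem 2.3(a) provides a sampler for the same target with $\tau\le Cd\log^2d$.
2. Propositions 3.4, 3.6 and 3.8 use arbitrarily distant starting points. They limit the constants in uniform ergodicity, and say nothing about warm starts.

## 4. Samplers built from descent schemes

Our samplers take Gibbs steps in a large central region, and follow a prescribed descent outside it. Throughout Sections 4–6, fix $U\in\mathcal U(d,\kappa)$ and put
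$$D=\kappa d\ge2,\qquad\Lambda=D^{c_0},$$
where $c_0$ is a sufficiently large absolute constant. Thus each fixed positive power of $\Lambda$ that occurs below dominates each fixed polynomial in $D$ and $\log\Lambda$ that occurs.

**Definition 4.1.** A *descent scheme* consists of a Borel set $S$ and Borel functions $f_i(x,t)\ge0$ with the following properties, where $G:=\{U\le\Lambda\}\setminus S$.

- (D1) Each axis-parallel line meets $S$ in a set of length at most $1/\Lambda$.
- (D2) $\int f_i(x,t)\,dt\le1$ for all $x$, and $f_i(x,\cdot)=0$ for $x\in G$.
- (D3) $\int f_i^*(x,t)\,dt\le1/\Lambda$ for all $x$.

The *descent chain* selects $i$ uniformly, moves to $x^{i,t}$ with density $f_i(x,t)/3$, and otherwise stays put.

Given a scheme and $0\le s<1$, define
$$k_i(x,t)=s\,\pi(t|x_{-i})+\frac{1-s}3\Big[\mathbb I_G(x)\,\mathbb I_G(x^{i,t})\,\pi(t|x_{-i})+f_i(x,t)+f_i^*(x,t)\Big].$$
Then $k_i^*=k_i$ and $\int k_i(x,t)\,dt\le1$. Take the proposal densities
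$$q_i(x,t)=k_i(x,t)+\Big(1-\int k_i(x,u)\,du\Big)\,\mathbb I\{x_i<t<x_i+1\}.\tag{4}$$
The added term is supported on $t>x_i$, and its reversal on $t<x_i$. Hence $\min\{q_i,q_i^*\}=k_i$.

Let $K^{(s)}$ be the resulting sampler with uniform $\alpha$. Its steps dominate $sP_i$, so for $s>0$ they satisfy Assumption 2.2 with constants $(m,s)$ for every $m$.

**Proposition 4.2.** *Let $n_*\le\Lambda^{1/5}$ be a positive integer.*

*(a) If the descent chain reaches $G$ from every point in expected time at most $n_*$, then $\tau(K^{(0)})\le C(n_*+D\log D)$.*

*(b) If the $K^{(s)}$-chain visits $G$ by time $n_*$ with probability at least $p>0$ from every point, then $\tau(K^{(s)})\le Cd(n_*+D\log D)/p$.*

The proof needs two lemmas and the main theorem of [2]. In our setting, that theorem gives
$$\mathrm{KL}(\mu P\,|\,\pi)\le(1-1/D)\,\mathrm{KL}(\mu\,|\,\pi)\quad\text{for every probability measure }\mu.\tag{5}$$

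**Lemma 4.3.** *Let $\tilde P=\eta P+(1-\eta)I$ with $1/3\le\eta\le1$. There is an integer $n_1\le CD\log\Lambda$ such that $\|\tilde P^n(x,\cdot)-\pi\|_{TV}\le1/16$ whenever $U(x)\le\Lambda$ and $n\ge n_1$.*

*Proof.* Run $P$ for $n'=\lceil d\log(64d)\rceil$ steps. With probability at least $63/64$, every coordinate is selected. Condition on any such sequence of selections, and let $\mu$ be the law of $X_{n'}$.

The entries of $X_{n'}$ are $d$ of the Gibbs draws. Each has conditional density at most 1 given the earlier ones, so $\mu$ has density at most 1. By (1) and (3),
$$\mathrm{KL}(\mu\,|\,\pi)\le\int U\,d\mu+\log\int e^{-U}\le\Lambda+n'+\tfrac d2\log(7\kappa).$$
Now (5) and Pinsker's inequality give $\|P^n(x,\cdot)-\pi\|_{TV}\le1/32$ for $n\ge CD\log\Lambda$. Finally, $n$ steps of $\tilde P$ contain at least $n/6$ steps of $P$, except with probability at most $9/n$. ∎

Put $B:=\{U\le\Lambda-\sqrt\Lambda\}\setminus S$.

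**Lemma 4.4.** *Suppose that from every point the $K^{(s)}$-chain visits $B$ by time $n_0\le\Lambda^{1/4}$ with probability at least $p>0$. Then $\tau(K^{(s)})\le C(n_0+D\log D)/p$.*

*Proof.* Write $K=K^{(s)}$, and take $\eta=s+(1-s)/3$ in Lemma 4.3. By (D2) and (D3),
$$K(x,A)\ge(1-1/\Lambda)\,\tilde P(x,A\cap G)\qquad\text{for }x\in G.\tag{6}$$
Run $\tilde P$ for $n$ steps from $x\in B$. By (D1), it enters $S$ with probability at most $n/\Lambda$. By (3), the positive parts of the increments of $U$ have expected sum at most $n$. Hence it leaves $\{U\le\Lambda\}$ with probability at most $n/\sqrt\Lambda$. Together with (6), this gives
$$\|K^n(x,\cdot)-\tilde P^n(x,\cdot)\|_{TV}\le3n/\sqrt\Lambda.$$
Therefore $\|K^n(x,\cdot)-\pi\|_{TV}\le1/8$ for $x\in B$ and $n_1\le n\le n_0+n_1$.

By the strong Markov property, for every $x\in\mathbb R^d$ we have $K^{n_0+n_1}(x,\cdot)\ge p\mu_x$, for some probability measure $\mu_x$ within $1/8$ of $\pi$. Thus
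$$\sup_{x,y}\|K^{n_0+n_1}(x,\cdot)-K^{n_0+n_1}(y,\cdot)\|_{TV}\le1-3p/4.$$
This quantity is submultiplicative in time, so $\tau(K)\le(n_0+n_1)\lceil2/p\rceil$. ∎

*Proof of Proposition 4.2.* Let $x\in G$, and choose $i$ attaining the minimum in (2). By (3), a draw from $P_i(x,\cdot)$ has
$$U\le\Lambda-\Lambda/D+4\le\Lambda-\sqrt\Lambda$$
with probability at least $3/4$. By (D1), $P_i(x,B)\ge1/2$. Hence
$$K^{(s)}(x,B)\ge1/(6d)\qquad\text{for }x\in G.\tag{7}$$
Part (b) now follows from Lemma 4.4.

For (a), note that outside $G$ a step of $K^{(0)}$ is within $1/\Lambda$ of a step of the descent chain in total variation. So the $K^{(0)}$-chain reaches $G$ by time $4n_*$ with probability at least $3/4-4n_*/\Lambda\ge1/2$.

From $G$, it leaves $G$ with probability at most $1/\Lambda$ per step. By (7), it visits $B$ within a further $6d$ steps with probability at least $1-e^{-1}-6d/\Lambda\ge1/2$. Apply Lemma 4.4 with $p=1/4$. ∎

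## 5. Bounded proposal densities

Our first scheme is a one-sided form of over-relaxation [1]. It moves a coordinate towards zero while giving up very little potential, and stops at zero if it gets there.

**Theorem 5.1.** *For every $U\in\mathcal U(d,\kappa)$ there are proposal densities $q_i\le2$ with $\tau(K)\le C\kappa d(d+\log\kappa)$.*

*Proof.* Take $S=\emptyset$ and $\gamma=1/(100\kappa d^2)$. Call $i$ *active* at $x$ if $U(x)>\Lambda$ and
$$w_i:=x_i\,\partial_iU(x)/U(x)\ge1/(2d).$$
If $U(x)>\Lambda$, then by (1) the active $w_i$ sum to at least $1/2$.

For active $i$, put $h=\min\{|x_i|,|\partial_iU(x)|\}$. The two quantities in this minimum are at most $\sqrt{2\kappa U(x)}$, and their product is at least $U(x)/(2d)$. Hence
$$h^2\ge U(x)/(8\kappa d^2)>1.$$
Moving $x_i$ a distance $h$ towards zero lowers $U$ by at least $h^2/2\ge2\gamma U(x)$.

Let $y_i$ be the point closest to zero, on the segment from $0$ to $x_i$, at which
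$$U(x^{i,y_i})\le(1-2\gamma)U(x).\tag{8}$$
Then $|y_i|\le|x_i|-h$. Let $f_i(x,\cdot)$ be the uniform density on $[y_i-\frac12,y_i+\frac12]$. For inactive $i$, put $f_i(x,\cdot)=0$.

Since $\sqrt{2U}$ is 1-Lipschitz and $U(x)>\Lambda$, the potential on this interval is within $\gamma U(x)$ of its value at $y_i$. So every descent move lowers $U$ by at least $\gamma U(x)$. Consequently, for all $x$ and $t$,
$$f_i^*(x,t)\le e^{-\gamma U(x^{i,t})}\,\mathbb I\{U(x^{i,t})>\Lambda\}\le e^{-\gamma\Lambda/2}\,e^{-\gamma t^2/(4\kappa)}.$$
This proves (D3), and (D1) and (D2) are immediate. With $s=0$, the proposals (4) are bounded by 2.

To bound the descent time, let
$$V(x)=\frac{|x|^2}{U(x)}+3\kappa\,\#\{j:|x_j|>1\},\qquad V(0)=0.$$
The first term is at most $2\kappa$, so $0\le V\le4\kappa d$. Active coordinates have $|x_i|>1$, so the second term never increases.

Consider a move from $x$ to $x'$ in an active coordinate $i$. If $y_i=0$, the count drops by one, and $V(x')\le V(x)-1$.

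If $y_i\ne0$, then (8) is an equality, so $U(x')\ge(1-3\gamma)U(x)$. Also $h=|\partial_iU(x)|$ and $|x_i'|\le|x_i|-h/2$, which gives $|x'|^2\le|x|^2-w_iU(x)/2$. Thus
$$V(x')-V(x)\le8\kappa\gamma-w_i/2\le-w_i/4.$$

Each active coordinate moves with probability $1/(3d)$. Outside $G$, the expected decrease of $V$ in one step is therefore at least
$$\frac1{3d}\sum_{i\text{ active}}\min\{1,w_i/4\}\ge\frac1{24d}.$$
So the expected time to reach $G$ is at most $96\kappa d^2$, and Proposition 4.2(a) completes the proof. ∎

**Remark 5.2.** Theorem 2.3(b) gives the exact order $d^2$ for each fixed $\kappa\ge5$. For fixed $d$, it gives the order $\kappa$ up to a logarithm. When both grow, we do not determine the power of $\kappa$ that multiplies $d^2$.

## 6. Unrestricted proposal densities

With bounded densities, a chain can hardly regain potential that it has given up. Unbounded densities allow it to do so. The chain can descend into a set of very small volume, and later trade an increase in volume for an increase in potential.

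This resembles Creutz's demon [4], and Neal's use of auxiliary variables to make updates volume preserving [10]. Here there is no auxiliary variable. Its role is played by the fractional part of $x_1+\dots+x_d$, which any one coordinate can overwrite.

**Theorem 6.1.** *For every $U\in\mathcal U(d,\kappa)$ there are proposal densities with*
$$\tau(K)\le C(\kappa+\sqrt\kappa\log d)\,d\log(\kappa d).$$
*For each $0<s<1$ there are also proposal densities with $K_i\ge sP_i$ for all $i$ and*
$$\tau(K)\le\exp\{C_sd\sqrt\kappa\log(\kappa d)\}.$$

**Remark 6.2.**

1. The proposals of Sections 5 and 6 depend on the target and its mode. Those of this section also need exact real arithmetic. They identify the limit of Algorithm 2.1 and are not intended for implementation.
2. Theorem 5.7 of [7] applies to all these proposals, with no truncation of $\mathbb R^d$. Adapting $\alpha$ therefore preserves ergodicity, provided all selection probabilities stay above some $\varepsilon>0$ and $|\alpha_n-\alpha_{n-1}|\to0$ in probability.

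We first lay out routes to the origin. Let $\mathcal Z=\{z\in\mathbb Z^d:U(z)\ge\Lambda/2\}$. If $U(x)>\Lambda$, then the coordinatewise integer part $\lfloor x\rfloor$ lies in $\mathcal Z$. For each $z\in\mathcal Z$, use (2) to choose a coordinate $i(z)$ and a point $z'$, differing from $z$ only in that coordinate, with
$$U(z')\le(1-1/D)U(z).$$
Put
$$\lambda_0=0,\qquad\lambda_1=\frac1{4D\sqrt\kappa},\qquad\lambda_{k+1}=\min\{1,(1+\kappa^{-1/2})\lambda_k\}\quad(k\ge1).$$
Let $N$ be the first index with $\lambda_N=1$. Then $N\le C\sqrt\kappa\log D$.

A *node* is a triple $v=(z,k,A)$ with $z\in\mathcal Z$, $0\le k<N$ and $A\subsetneq\{1,\dots,d\}$. Its height is $h(v)=1+kd+|A|\le Nd$, and its position is given by
$$p(v)_j=\begin{cases}(1-\lambda_{k+1})z'_j,&j\in A,\\(1-\lambda_k)z'_j,&j\notin A.\end{cases}$$
For $i\notin A$, let $v+i=(z,k,A\cup\{i\})$. Here $(z,k,\{1,\dots,d\})$ means $(z,k+1,\emptyset)$. Every triple $(z,N,\emptyset)$ means a single terminal symbol $\dagger$, whose position is $0$. The positions of $v$ and $v+i$ differ only in coordinate $i$.

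**Lemma 6.3.** *Every node $v=(z,k,A)$ satisfies $U(p(v))\le(1-\frac1{2D})U(z)$.*

*Proof.* If $k\ge1$, then $p(v)=(1-\lambda_k)z'+\lambda_kw$ for some $w$ with $|w|\le|z'|/\sqrt\kappa$. By (1), $U(w)\le U(z')$. Convexity gives $U(p(v))\le U(z')$.

If $k=0$, then $|p(v)-z'|\le\lambda_1|z'|\le\sqrt{2U(z')}/(4D)$. Since $\sqrt{2U}$ is 1-Lipschitz,
$$U(p(v))\le\Big(1+\frac1{4D}\Big)^2\Big(1-\frac1D\Big)U(z)\le\Big(1-\frac1{2D}\Big)U(z).\qquad∎$$

*Proof of Theorem 6.1.*

**Encoding the nodes.** The *cell* of a point $p$ is $\lfloor p\rfloor+[0,1)^d$. For $z\in\mathcal Z$, put $\omega_z=2\sqrt{dU(z)}$. If $U(p)\le U(z)$, then throughout the cell of $p$,
$$|U-U(p)|\le\sqrt{2dU(z)}+d/2\le\omega_z.\tag{9}$$
Since $U(z)\ge\Lambda/2$, we also have
$$3\omega_z(Nd+1)\le U(z)/(4D).\tag{10}$$
Give the node $v=(z,k,A)$ the length
$$\ell_v=\exp\{U(p(v))-U(z)+3\omega_zh(v)\}.$$
By Lemma 6.3 and (10), $\ell_v\le e^{-U(z)/(4D)}$. Moreover, by (1),
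$$\sum_{z\in\mathcal Z}e^{-U(z)/(4D)}\le e^{-\Lambda/(16D)}\sum_{z\in\mathbb Z^d}e^{-|z|^2/(16\kappa D)}\le e^{-\Lambda/(16D)}\big(9\sqrt{\kappa D}\big)^d\le\frac1{N2^{d+1}\Lambda}.\tag{11}$$
There are at most $N2^d$ nodes for each $z$, so $\sum_v\ell_v\le1/\Lambda$.

Choose disjoint intervals $I_v\subset[0,1)$ of lengths $\ell_v$, and set
$$S_v=\{x\text{ in the cell of }p(v):\ (x_1+\dots+x_d)\bmod1\in I_v\},$$
$$S=\bigcup_vS_v,\qquad S_\dagger=[0,1)^d\setminus S.$$
These sets $S_v$ are disjoint. Every axis-parallel line through the cell of $p(v)$ meets $S_v$ in length exactly $\ell_v$. This proves (D1). It also shows that every such line through $[0,1)^d$ meets $S_\dagger$ in length at least $1/2$. Note that $S_\dagger\subset G$.

**The moves.** Define $f_i$ as follows.

- If $x\in S_v$, where $v=(z,k,A)$ and $i\notin A$, let $f_i(x,\cdot)$ be the uniform density on $\{t:x^{i,t}\in S_{v+i}\}$.
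- If $x\notin S$, $U(x)>\Lambda$, $z=\lfloor x\rfloor$ and $i=i(z)$, let $f_i(x,\cdot)$ be the uniform density on $\{t:x^{i,t}\in S_{(z,0,\emptyset)}\}$.
- Otherwise let $f_i(x,\cdot)=0$.

In the first two cases the line through $x$ passes through the destination cell, so the densities are well defined. Condition (D2) holds.

**The reverse moves.** Fix $x$ and $i$. The integral in (D3) vanishes unless $x\in S\cup S_\dagger$. There are three cases.

If $x\in S_w$ with $w=(z,0,\emptyset)$, then moves into $x$ come only from the cell of $z$. By (9),
$$\int f_i^*(x,t)\,dt\le\ell_w^{-1}e^{U(p(w))-U(z)+2\omega_z}=e^{-\omega_z}\le1/\Lambda.$$

If $x\in S_w$ for any other node $w=(z,k,A)$, there is at most one node $v$ with $v+i=w$. Moves into $x$ along coordinate $i$ come only from $S_v$, and $h(w)=h(v)+1$. Hence
$$\int f_i^*(x,t)\,dt\le\frac{\ell_v}{\ell_w}e^{U(p(w))-U(p(v))+2\omega_z}=e^{-\omega_z}\le1/\Lambda.$$

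If $x\in S_\dagger$, then $U(x)\le d/2$, and for each $z$ there is exactly one node $v_z$ with $v_z+i=\dagger$. By (9)–(11),
$$\int f_i^*(x,t)\,dt\le\sum_{z\in\mathcal Z}2\ell_{v_z}e^{d/2-U(p(v_z))+\omega_z}\le2\sum_{z\in\mathcal Z}e^{-U(z)+3\omega_z(Nd+1)}\le1/\Lambda.$$
Thus (D3) holds.

**The descent time.** From a point outside $G\cup S$, the descent chain enters $S$ in expected time $3d$. From $S_{(z,k,A)}$, it advances with probability $(d-|A|)/(3d)$ at each step. So it reaches $G$ in expected time at most
$$3d+3Nd(1+\log d)\le C\sqrt\kappa\,d\log d\,\log D.$$
Proposition 4.2(a) gives the first assertion.

For the second, the $K^{(s)}$-chain makes each descent move with at least $1-s$ times its probability under the descent chain. Use $d!/(3d)^d\ge9^{-d}$. From any point, the chain advances at every step until it reaches $G$ with probability at least
$$\frac{1-s}{3d}\Big(\frac{1-s}9\Big)^{Nd}.$$
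This takes at most $Nd+1$ steps, and Proposition 4.2(b) applies. ∎

## 7. Proofs of the propositions of Section 3

In each proof, $\tau\ge1$ denotes the mixing time of the sampler in question. We may assume that it is finite.

### 7.1. Proof of Proposition 3.2

Let $g(x)=d^{-1/2}\sum_ix_i$, which has variance $\kappa$. Every full conditional variance is $1/\Omega_{ii}\le2$. At stationarity, the old and new values of the updated coordinate have the same conditional law, so their mean squared difference is at most 8. Hence $\langle g,(I-K_\alpha)g\rangle_\pi\le4/d$.

The kernel $K_\alpha^\tau$ contracts the oscillation of bounded functions by a factor $1/2$. Bounded centred functions are dense in $L_0^2(\pi)$, so by the spectral theorem $K_\alpha$ has norm at most $2^{-1/\tau}$ there. Therefore
$$\frac4{\kappa d}\ge1-2^{-1/\tau}\ge\frac1{2\tau}.\qquad∎$$

### 7.2. Proof of Proposition 3.4

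Suppose $q_i\le\bar q$ for all $i$. Use the inner product $\langle x,y\rangle_\Omega=x^{\mathsf T}\Omega y$, and let $u_i$ be the $i$th standard basis vector. Call $\{2j-1,2j\}$ *block $j$*. Let $W_j$ be the span of the $u_i$ in blocks $j,\dots,J$. Let $e_j(x)$ be the $\Omega$-norm of the $\Omega$-orthogonal projection of $x$ onto $W_j$.

Start at the point $x_0\in W_1$ with $b=0$ and $a=RM^{-1}(1,0,\dots,0)^{\mathsf T}$. For every $y$,
$$\langle x_0,y\rangle_\Omega=Ra_1(y)/\kappa,\qquad|a_j(y)|\le\sqrt\kappa\,\|y\|_\Omega.$$
Hence $e_1(x_0)\le R/\sqrt\kappa$, and $e_j(x_0)=0$ for $2\le j\le J$. The expansion $M^{-1}=\sum_{k\ge0}3^{-k-1}(3I-M)^k$ has nonnegative terms, and gives $a_J(x_0)\ge3^{-J}R$. Define also
$$e_{J+1}(x)=|a_J(x)-a_J(x_0)|/\sqrt\kappa.$$

Consider an update of coordinate $i$. Let $r$ and $r'$ be its distances from the conditional mean before and after the update, in units of the conditional standard deviation $\Omega_{ii}^{-1/2}\le\sqrt2$. The coordinate moves by at most $\sqrt2(r+r')$.

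The density of a move with $r'=r+v$, where $v>0$, is at most $q_i^*\le\bar qe^{-v^2/2}$. Hence, from any state,
$$\mathbb E(r'-r)_+\le2\sqrt2\,\bar q\int_0^\infty ve^{-v^2/2}\,dv\le3\bar q.\tag{12}$$

Suppose $i$ lies in block $l$. Since $r$ is the norm of the projection of $x$ onto $u_i$, we have $r\le e_l$. The update affects $e_j$ as follows.

- If $j\le l$, then $e_j^2-r^2$ is unchanged. So $e_j$ increases by at most $(r'-r)_+$.
- If $j=l+1\le J$, then $\langle u_i,y\rangle_\Omega=-a_j(y)/(\sqrt2\kappa)$ for $y\in W_j$. Thus $e_j(u_i)\le(2\kappa)^{-1/2}$, and $e_j$ increases by at most $(r+r')/\sqrt\kappa$. For $j=l+1=J+1$, the same bound follows from the definition of $a_J$.
- If $j>l+1$, then $e_j$ is unchanged.

When $d$ is odd, updates of $x_d$ change no $e_j$.

Let $\beta_j=\alpha_{2j-1}+\alpha_{2j}$ and $m_j(n)=\mathbb E\,e_j(X_n)$, with $\beta_0=0$ and $m_0=0$. By (12),
$$m_j(n+1)\le m_j(n)+2\kappa^{-1/2}\beta_{j-1}\,m_{j-1}(n)+3\bar q\qquad(1\le j\le J+1).$$
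Iterate this, and use $\prod_{j=1}^J\beta_j\le J^{-J}$. With $O(1)$ independent of $R$, we obtain
$$\mathbb E|a_J(X_\tau)-a_J(x_0)|\le R\binom\tau J\prod_{j=1}^J\frac{2\beta_j}{\sqrt\kappa}+O(1)\le R\Big(\frac{2e\tau}{J^2\sqrt\kappa}\Big)^J+O(1).$$

As $R\to\infty$, the definition of $\tau$ gives $\mathbb P\big(a_J(X_\tau)\le a_J(x_0)/2\big)\ge3/4-o(1)$. Comparing the two estimates,
$$\Big(\frac{2e\tau}{J^2\sqrt\kappa}\Big)^J\ge\frac38\,3^{-J}\ge8^{-J}.$$
Since $J\ge d/3$, we conclude that $\tau\ge J^2\sqrt\kappa/(16e)\ge\sqrt\kappa\,d^2/400$. ∎

### 7.3. Proof of Proposition 3.6

Lemma 5.5 of [7] says that a reversible kernel whose $m$th power is minorised by $s\nu$ has its $m'$th power minorised by $s^2/8$ times its stationary law, where
$$m'=\big(\lfloor\log(s/4)/\log(1-s)\rfloor+2\big)m.$$
Applying this on each line gives $K_i^{m'}\ge(s^2/8)P_i$. Consequently
$$K_\alpha^{2m'}\ge\beta P_1P_2,\qquad\beta:=(s^2/8)^2\varepsilon^{2m'}\le1/4.\tag{13}$$
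We prove the proposition with $c=\beta/(4m')$.

Put $L=\lfloor(\sqrt\kappa/2-2)/(2m')\rfloor$, so that $L>\sqrt\kappa/(4m')-2$. If $L\le0$, the asserted bound is less than 1. Assume therefore that $L\ge1$. Write $\rho=\cos\theta$. Then $\theta=2\arctan\kappa^{-1/2}\le2/\sqrt\kappa$, so
$$(2m'L+2)\theta\le1\qquad\text{and}\qquad\rho\ge\cos1>1/2.$$

**Lemma 7.1.** *Start the chain from $P_1P_2(y,\cdot)$, a law that depends only on $y_2$. With probability tending to one as $|y_2|\to\infty$, we have $|X_{n,2}|\ge|y_2|/4$ for all $0\le n\le2m'L$.*

The proof tracks an angle, much as in the optimality proof for Grover's search algorithm [15].

*Proof.* We treat $y_2>0$, as the other case is the same with signs reversed. Put $w=\rho y_2$. Then $X_0$ is $(w,\rho w)$ plus a Gaussian vector whose law does not depend on $y$. Choose $\delta>0$ with $(1+2\delta)\cos2\theta<\rho$, and put $r=(1+2\delta)w$. With probability tending to one,
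$$|X_{0,1}|\le(1+\delta)w,\qquad\min_iX_{0,i}\ge r\cos2\theta.$$

The density of $X_0$ with respect to $\pi$ is at most $e^{x_1^2/2}/\sin\theta$, and $\pi(\|x\|_\Omega>r)=e^{-r^2/2}$. Since $\pi$ is invariant,
$$\mathbb P\big(|X_{0,1}|\le(1+\delta)w,\ \|X_n\|_\Omega>r\big)\le\frac{e^{(1+\delta)^2w^2/2-r^2/2}}{\sin\theta}\longrightarrow0.$$
So with probability tending to one, $\|X_n\|_\Omega\le r$ for all $n\le2m'L$.

Now $\|x\|_\Omega^2=x_1^2+(x_2-\rho x_1)^2/\sin^2\theta$. If $\|x\|_\Omega\le r$ and $x_1=r\cos\phi$ with $0\le\phi\le1$, it follows that $x_2\ge r\cos(\phi+\theta)$. The same holds with the coordinates exchanged. Each step leaves one coordinate unchanged, so induction gives
$$\min_iX_{n,i}\ge r\cos\big((n+2)\theta\big)\ge r/2\ge y_2/4\qquad(n\le2m'L).\qquad∎$$

By (13), the skeleton $Z_k=X_{2m'k}$ can be generated as follows. Independently mark each step with probability $\beta$. Use $P_1P_2$ at marked steps, and the residual kernel at the others. Declare step 0 to be marked, with $Z_{-1}=(0,R)$.

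Given the past and that step $k$ is marked, the sequence $Z_k,Z_{k+1},\dots$ has the law of the skeleton started from $P_1P_2(Z_{k-1},\cdot)$. By Lemma 7.1 and a union bound, the following holds with probability tending to one as $R\to\infty$. For every marked $k\le\tau$ with $|Z_{k-1,2}|\ge4^{-\tau}R$,
$$|Z_{k+j,2}|\ge|Z_{k-1,2}|/4\qquad(0\le j\le L).$$
On this event, induction over the marks gives $|Z_{\tau,2}|\ge4^{-\tau-1}R$, unless some $L$ consecutive steps among $1,\dots,\tau$ are unmarked. The latter has probability at most $\tau(1-\beta)^L$.

The law of $Z_\tau$ is within $1/4$ of $\pi$. Letting $R\to\infty$ therefore gives $\tau(1-\beta)^L\ge3/4$, and
$$\tau\ge\tfrac34e^{\beta L}\ge\tfrac34e^{-1/2}e^{c\sqrt\kappa}\ge\tfrac13e^{c\sqrt\kappa}.\qquad∎$$

### 7.4. Proof of Proposition 3.8

We show that large coordinates spread like the infected sites of a contact process. Let $\mu_j(x)=-\sum_{l\ne j}\Omega_{jl}x_l/\Omega_{jj}$ be the conditional mean of coordinate $j$.

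**Lemma 7.2.** *There is $\gamma\in(0,1)$, depending only on $\Omega$, with the following property. Let $|A|=k\ge1$. Suppose $|x_l|\ge1$ for $l\in A$, and $|x_l|<\gamma$ for $l\notin A$. Then fewer than $k$ indices $j\notin A$ have $|\mu_j(x)|<2\gamma$.*

*Proof.* Let $A'$ be any set of size $k$ disjoint from $A$. The matrix $(\Omega_{jl}/\Omega_{jj})_{j\in A',\,l\in A}$ is a Cauchy matrix with rescaled rows, so it is invertible. There are finitely many pairs $(A,A')$. Hence
$$\max_{j\in A'}|\mu_j(x)|\ge c_1-c_2\gamma,$$
where $c_1,c_2>0$ depend only on $\Omega$. Choose $\gamma$ so that the right side is at least $2\gamma$. ∎

Start at $(R,\dots,R)$, and let
$$A_n=\{j:|X_{n,j}|\ge R\gamma^n\},\qquad N_n=|A_n|,\qquad k_0=\lfloor sd/8\rfloor.$$
Always $N_{n+1}\ge N_n-1$. Condition on the past at a time $n<\tau$ with $N_n=k\in[1,k_0]$. The count can decrease only if a coordinate of $A_n$ is selected, which has probability $k/d\le s/8$. We claim that for large $R$ it increases with probability at least $s/2$.

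Suppose first that some $j\notin A_n$ has $|X_{n,j}|\ge R\gamma^{n+1}$. Then the count increases whenever the selected coordinate is outside $A_n\cup\{j\}$. This has probability at least $1-2k/d\ge3/4$.

Otherwise, apply Lemma 7.2 to $X_n/(R\gamma^n)$. At least $d-2k\ge3d/4$ indices $j\notin A_n$ have $|\mu_j(X_n)|\ge2R\gamma^{n+1}$. For such a $j$, Assumption 2.2 gives $K_j(X_n,\cdot)\ge s\nu$, and invariance gives $s\nu\le P_j(X_n,\cdot)$. Hence an update of $j$ lands within $R\gamma^{n+1}$ of $\mu_j(X_n)$ with probability at least
$$s-\frac1{\Omega_{jj}R^2\gamma^{2\tau}}\ge\frac{2s}3,$$
by Chebyshev's inequality, once $R$ is large. Such an update increases the count. This proves the claim.

It follows that when $1\le N_n\le k_0$,
$$\mathbb E\big[4^{-N_{n+1}}\mid X_0,\dots,X_n\big]\le4^{-N_n}\Big(1+3\cdot\frac s8-\frac34\cdot\frac s2\Big)=4^{-N_n}.$$
When $N_n>k_0$, we have $4^{-N_{n+1}}\le4^{-k_0}$. Let $\sigma$ be the first time at which $N_n=0$. Since $N_0=d$,
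$$\mathbb P(\sigma\le\tau)\le\mathbb E\,4^{-N_{\tau\wedge\sigma}}\le(\tau+1)4^{-k_0}.$$
As $R\to\infty$, the definition of $\tau$ gives $\mathbb P(N_\tau=0)\ge3/4-o(1)$. Therefore
$$2\tau\ge\tau+1\ge\tfrac34\,4^{k_0}\ge\tfrac3{16}\,2^{sd/4},$$
and so $\tau\ge2^{sd/4}/11$. ∎
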